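\documentclass[1p,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
\title{A primal proof of exactness in the convex optimization of bioprocesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the exactness theorem of Taylor, Rapaport, and Dochain for the convex relaxation of a bioprocess. The original proof assumes strong duality and solves the optimality conditions for the multipliers. We instead take one small step along a line from the optimal solution, and use only the definition of the derivative. The argument covers the transient and steady state cases, and needs no duality, constraint qualification, or convexity.
\end{abstract}
\end{frontmatter}

\section{Introduction}
We simplify the proof of the main result of Taylor, Rapaport, and Dochain~\cite{TRD}. They optimize a network of biochemical reactors by allowing each reaction to run more slowly than its kinetics prescribe. Their Theorem~1 states that this relaxation is exact if an explicit vector, $\Omega$, is positive at an optimal solution. The idea of our proof is that $\Omega$ is the marginal cost of slack in the growth constraints. If it is positive, then any solution with slack can be improved, and the improving direction can be written down.

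The only earlier proof we know of is the one in~\cite{TRD}. It identifies $\Omega$ with a multiplier in the Karush--Kuhn--Tucker (KKT) conditions, following Taylor and Rapaport's analysis of the gradostat~\cite{TR}. Our tools are classical. Improving a solution that has slack is a standard route to exactness in optimal power flow; the closest instance is due to Gan, Li, Topcu, and Low~\cite{GLTL}, whose condition also involves products of Jacobian-type matrices. Tilting a direction into the interior of the feasible set is a device from Zoutendijk~\cite{Z} and Mangasarian and Fromovitz~\cite{MF}. It is also well known that a backward adjoint calculation can be traded for a forward perturbation~\cite{GP}. We use these ideas as follows.
\begin{itemize}
\item In Section~\ref{exact}, we prove Theorem~1 of~\cite{TRD} without invoking any result from optimization theory, and without its assumption of strong duality.
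\item In Section~\ref{steady}, we obtain the steady state version, Theorem~2 of~\cite{TRD}, from the same step.
\end{itemize}
Section~\ref{examples} contains two short examples that mark out the scope of the result.

\section{Setup}
We keep the notation of~\cite{TRD}. Inequalities between vectors hold entrywise.

\subsection{Dynamics}
There are $s$ tanks, each with $m$ species and $r$ reactions. In period $n\in\mathcal{N}=\{1,\dots,\tau\}$, the concentrations are $\xi(n)\in\mathbb{R}^{ms}$ and the reaction rates are $T(n)\in\mathbb{R}^{rs}$. Starting from a given $\xi(0)=\xi_0$, they obey the implicit Euler scheme with step $\Delta>0$,
\begin{equation}\label{dyn}
\hat{V}\,\frac{\xi(n)-\xi(n-1)}{\Delta}=\hat{V}KT(n)+\hat{N}(n)\xi(n)+\hat{C}(n)\xi^{\textrm{in}}(n),\quad n\in\mathcal{N}.
\end{equation}
Here $\hat{V}$ is the positive diagonal matrix of volumes, $K$ is the stoichiometric matrix, $\hat{N}(n)$ describes flow and diffusion, and $\hat{C}(n)\xi^{\textrm{in}}(n)$ is a fixed influent. We use no structure of these data except that $\hat{V}$ is symmetric and invertible.

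\subsection{Problem statement}
Let $\phi$ be the vector of kinetics. Problem $\mathcal{P}$ is to minimize
\[
\mathcal{F}(\xi,T)=\sum_{n\in\mathcal{N}}\big(\mathcal{F}_{\xi}(\xi(n))+\mathcal{F}_{\phi}(T(n))\big)
\]
subject to (\ref{dyn}) and the growth constraints $T(n)=\phi(\xi(n))$, $n\in\mathcal{N}$.

These are the constraints under which exactness is proved in~\cite[Section~4]{TRD}. In particular, the Lagrangian there contains no sign constraints on the variables. We return to this point in Section~\ref{signs}.

\section{Convex relaxation}
The relaxation $\mathcal{P}_{\textrm{R}}$ replaces the growth constraints with
\[
u(n):=\phi(\xi(n))-T(n)\geq0,\quad n\in\mathcal{N}.
\]
We call $u$ the slack. $\mathcal{P}_{\textrm{R}}$ is \emph{exact} if one of its optimal solutions solves $\mathcal{P}$. Since its feasible set contains that of $\mathcal{P}$, it suffices that an optimal solution have zero slack.

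In~\cite{TRD}, $\phi$ is concave and $\mathcal{F}$ is convex. This makes $\mathcal{P}_{\textrm{R}}$ tractable, but plays no part in our proofs.

\section{Exactness}\label{exact}
Let $(\xi,T)$ be an optimal solution of $\mathcal{P}_{\textrm{R}}$, and write $\mathcal{J}(n)$ for the Jacobian of $\phi$ at $\xi(n)$. The condition in~\cite{TRD} is built from
\begin{align}
\Gamma(n)&=\left(\hat{V}-\Delta\hat{N}(n)^{\top}-\Delta\mathcal{J}(n)^{\top}K^{\top}\hat{V}\right)^{-1}\hat{V},\label{Gamma}\\
g(n)&=\nabla\mathcal{F}_{\xi}(\xi(n))+\mathcal{J}(n)^{\top}\nabla\mathcal{F}_{\phi}(T(n)),\nonumber\\
\Omega(n)&=-\nabla\mathcal{F}_{\phi}(T(n))-\Delta K^{\top}\hat{V}\sum_{k=n}^{\tau}\Gamma(n)\cdots\Gamma(k)\hat{V}^{-1}g(k).\label{Omega}
\end{align}
We assume only that these expressions make sense: $\phi$, $\mathcal{F}_{\xi}$, and $\mathcal{F}_{\phi}$ are defined near the solution and differentiable at it, and the inverse in (\ref{Gamma}) exists. A vector written without its time index is stacked over $\mathcal{N}$.

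\begin{theorem}[{\cite[Theorem~1]{TRD}}]\label{main}
If $\Omega(n)>0$ for every $n\in\mathcal{N}$, then $u=0$, and so $\mathcal{P}_{\textrm{R}}$ is exact.
\end{theorem}

\begin{proof}
Fix any vector $w<u$. Define a direction $(x,y)$ by $x(0)=0$ and, for $k\in\mathcal{N}$,
\begin{equation}\label{dir}
\hat{V}\,\frac{x(k)-x(k-1)}{\Delta}=\hat{V}Ky(k)+\hat{N}(k)x(k),\qquad y(k)=\mathcal{J}(k)x(k)+w(k).
\end{equation}
With $y(k)$ substituted, the first equation reads
$x(k)^{\top}\hat{V}=\big(x(k-1)^{\top}\hat{V}+\Delta w(k)^{\top}K^{\top}\hat{V}\big)\Gamma(k)$, which is solved by
\begin{equation}\label{x}
x(k)^{\top}=\Delta\sum_{n=1}^{k}w(n)^{\top}K^{\top}\hat{V}\,\Gamma(n)\cdots\Gamma(k)\hat{V}^{-1}.
\end{equation}

For small $\epsilon>0$, the point $(\xi+\epsilon x,T+\epsilon y)$ is feasible: by (\ref{dir}), it satisfies (\ref{dyn}) and has slack
\begin{equation}\label{slack}
u-\epsilon w+o(\epsilon)=(1-\epsilon)u+\epsilon(u-w)+o(\epsilon)>0.
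\end{equation}
The derivative of $\mathcal{F}$ in the direction $(x,y)$ is therefore nonnegative. By (\ref{x}) and (\ref{Omega}), this derivative is
\[
\sum_{k\in\mathcal{N}}\big(w(k)^{\top}\nabla\mathcal{F}_{\phi}(T(k))+x(k)^{\top}g(k)\big)=-w^{\top}\Omega.
\]
Letting $w\to u$ gives $u^{\top}\Omega\leq0$. Since $u\geq0$ and $\Omega>0$, we have $u=0$.
\end{proof}

The proof in~\cite{TRD} first obtains two families of multipliers from the assumption of strong duality. It then derives three stationarity equations, eliminates one family, solves a backward recursion for the other, substitutes back, and relies on complementary slackness. Of these steps, only the recursion has a counterpart above. It appears in transposed form as (\ref{x}), and accounts for the products in the definition of $\Omega$. All of the duality theory, together with the separating hyperplane theorem on which it rests, is replaced by the single line (\ref{slack}).

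The same proof gives a little more than was stated.

\begin{corollary}\label{local}
At any local minimizer of $\mathcal{P}_{\textrm{R}}$ at which $\Omega$ is defined, $\Omega\geq0$, and each growth constraint whose entry of $\Omega$ is nonzero holds with equality.
\end{corollary}

\begin{proof}
Without using the sign of $\Omega$, and comparing only with nearby points, we showed that $w^{\top}\Omega\leq0$ for all $w<u$. Sending one entry of $w$ to $-\infty$ shows that the matching entry of $\Omega$ is nonnegative. The sum $u^{\top}\Omega\leq0$ thus has nonnegative terms, all of which must vanish.
\end{proof}

\subsection{Steady state}\label{steady}
The steady state relaxation, $\mathcal{P}_{\textrm{RS}}$, is to minimize $\mathcal{F}_{\xi}(\xi)+\mathcal{F}_{\phi}(T)$ subject to
\[
0=\hat{V}KT+\hat{N}\xi+\hat{C}\xi^{\textrm{in}},\qquad u:=\phi(\xi)-T\geq0.
\]
The network is taken to be outflow connected in~\cite{TRD} so that $\hat{N}$ is invertible. We assume only the invertibility, and put $B=\hat{N}^{-1}\hat{V}K$. Let $(\xi,T)$ be an optimal solution and $\mathcal{J}$ the Jacobian of $\phi$ at $\xi$.

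\begin{theorem}[{\cite[Theorem~2]{TRD}}]
If the vector
\[
\rho=\left(I_{rs}+B^{\top}\mathcal{J}^{\top}\right)^{-1}\left(B^{\top}\nabla\mathcal{F}_{\xi}(\xi)-\nabla\mathcal{F}_{\phi}(T)\right)
\]
is defined and positive, then $u=0$, and so $\mathcal{P}_{\textrm{RS}}$ is exact.
\end{theorem}

\begin{proof}
Given $w<u$, let $y=(I_{rs}+\mathcal{J}B)^{-1}w$ and $x=-By$. Then $\hat{V}Ky+\hat{N}x=0$ and $y=\mathcal{J}x+w$, so (\ref{slack}) shows that $(\xi+\epsilon x,T+\epsilon y)$ is feasible for small $\epsilon>0$. By optimality,
\[
0\leq x^{\top}\nabla\mathcal{F}_{\xi}(\xi)+y^{\top}\nabla\mathcal{F}_{\phi}(T)=-w^{\top}\rho.
\]
Letting $w\to u$ gives $u^{\top}\rho\leq0$, and hence $u=0$.
\end{proof}

The identity matrix in $\rho$ is printed as $I_{ms}$ in~\cite{TRD}; the dimensions require $I_{rs}$.

\section{Examples}\label{examples}

\subsection{The chemostat}
Corollary~\ref{local} applies to Monod kinetics with variable biomass, which are not concave. A similar observation about local optima in steady state is made in~\cite[Section~4.2]{TR}.

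Take one tank with unit volume and flow rate $Q\geq0$. Let $\xi=[S,X]^{\top}$, $K=[-1,1]^{\top}$, $\hat{N}=-QI_2$, and $\phi=\mu SX/(k_{\textrm{M}}+S)$ with $\mu,k_{\textrm{M}}>0$. We minimize $\sum_nS(n)$, and suppose that $\Delta\mu\leq1$. Along a nonnegative trajectory, $\partial_S\phi\geq0$ and $\partial_X\phi<\mu$, so that
\[
a(n):=1+\Delta\big(Q+\partial_S\phi(\xi(n))-\partial_X\phi(\xi(n))\big)>0.
\]
The matrix inverted in (\ref{Gamma}) has determinant $(1+\Delta Q)a(n)>0$, and $K^{\top}\Gamma(n)=K^{\top}/a(n)$. Because $K^{\top}g(k)=-1$,
\[
\Omega(n)=\Delta\sum_{k=n}^{\tau}\frac{1}{a(n)\cdots a(k)}>0.
\]
Every local minimizer with nonnegative concentrations therefore has zero slack, however long the horizon.

\subsection{Additional constraints}\label{signs}
Theorem~\ref{main} remains true if we add finitely many linear inequalities that are strict at the optimal solution, because a small step preserves them. An active inequality can make the statement itself false, even if it is only $\xi\geq0$.

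To see this, let $s=m=r=\tau=1$, $\hat{V}=\Delta=\xi_0=1$, $\hat{N}=\hat{C}=0$, $K=-1$, $\phi\equiv2$, and $\mathcal{F}=\xi(1)$. Then $\xi(1)=1-T(1)$ and $\Omega(1)=1$. If $\xi(1)\geq0$ is imposed, the relaxation is a linear program for which strong duality holds, but its only optimal solution has $T(1)=1<2$. The absence of active sign constraints is thus a requirement of the theorem, whichever proof is used.

\section{Conclusion}
Both exactness theorems of~\cite{TRD} follow from a single first-order perturbation of the optimal solution. The argument needs only linear dynamics and the solvability of the linearized system (\ref{dir}). It can therefore also be carried out for periodic boundary conditions or other linear discretizations whenever that system is uniquely solvable, with $\Omega$ read off from the derivative of the objective.

\end{document}
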